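# The Price of Regularizing Q-Learning: A Sharp Bias Threshold for All Linear Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with linear function approximation is commonly stabilized by ridge regularization of the projection operator, which biases the solution. We determine how much of this bias is unavoidable. Suppose that data come from the uniform behavior policy over $b$ actions, with discount factor $\gamma$ and $h$ features. We allow the projection to be replaced by any linear operator chosen from the features and the sampling distribution. The rank of this operator counts its parameters. The critical relative bias is $1-1/(\gamma\sqrt b)$. Any larger bias is attained with $h$ parameters, by ridge regression on whitened features. Any smaller bias requires $\exp(h^{\Theta(1)})$ parameters in the worst case, even if one asks only that the resulting Bellman equation have a unique solution. In particular, the size of an unbiased method jumps from $h$ to $\exp(h^{\Theta(1)})$ at $\gamma^2b=1$.

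## 1 Introduction

Q-learning (Watkins & Dayan, 1992) is a basic method of reinforcement learning (RL), and its tabular form converges. With linear function approximation and off-policy data, it can diverge (Baird, 1995). The equation it tries to solve can also have no solution or several (de Farias & Van Roy, 2000; Meyn, 2024).

A standard remedy adds a ridge penalty to the projection. Yang, Lim and Lee (2026a) combine this with periodic target updates and prove finite-time convergence when the penalty is large enough to give a contraction. The limit, however, generally differs from the optimal action-value function $Q^*$, even when the features represent $Q^*$ exactly.

Ridge is only one way to modify a projection. One could use a matrix penalty, reweight the data, project obliquely, or regress on a larger family of auxiliary features. It is natural to hope that one of these gives a unique solution with little bias and a moderate number of parameters. We show that, in the worst case, none improves on uniform shrinkage unless it has $\exp(h^{c})$ parameters for some $c>0$. The obstruction lies in the equation itself, so no step size or target period removes it.

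### 1.1 Related works

**Regularized methods.** Zhang et al. (2021), Lim and Lee (2024), and Yang et al. (2026a) prove convergence under sufficiently strong ridge regularization. Lee and Lim (2026) and Lee (2026) give spectral conditions for convergence on a given model. Without regularization, convergence holds under a condition relating the behavior policy to the discount factor (Melo et al., 2008; Chen et al., 2022). The closest negative result is that of Manek and Kolter (2022), who give off-policy examples in which ridge solutions have large error. We treat all linear operators and identify the exact threshold.

**Nonexpansive approximation.** Averaging operators preserve the Bellman contraction (Gordon, 1995; Tsitsiklis & Van Roy, 1996; Wang, 2026). Yang et al. (2026b) observe that the Bellman operator contracts in weighted $L_p$ norms for large $p$, whereas the corresponding metric projections may expand distances.

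Finding a bounded operator of low rank that fixes a given subspace is the uniform approximation problem of Pełczyński and Rosenthal (1975). Superpolynomial lower bounds in $L_1$ are classical (Figiel et al., 1988). A bound of this kind excludes a contraction proof in one particular norm. Our theorem assumes no norm bound on the operator.

### 1.2 Contributions

1. We determine the least bias compatible with unique solvability at polynomial rank. Ridge regression on whitened features approaches it (Theorem 4.1).
2. Below this threshold, we show that rank $\exp(h^{\Theta(1)})$ is necessary and sufficient. The main step derives an $L_p$ estimate from uniqueness of solutions alone.
3. We deduce a constant lower bound on the value error in realizable problems, and an instability result for smooth nonlinear fitting maps (Corollaries 4.4 and 4.5).

## 2 Preliminaries and notations

**Markov decision process.** A Markov decision process (MDP) has a finite state set $\mathcal S$, actions $\mathcal A=\{1,\dots,b\}$ with $b\ge2$, a discount factor $\gamma\in(0,1)$, a transition kernel $P$, and expected rewards $R\in\mathbb R^{\mathcal S\times\mathcal A}$. The Bellman operator is
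$$(\mathcal TQ)(s,a)=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\max_{a'}Q(s',a'),$$
and $Q^*$ is its fixed point.

**Notations.** A *design* consists of $\mathcal S$, a positive distribution $\rho$ on $\mathcal S$, and a feature matrix $\Phi$ with $h$ independent columns. Their span is denoted by $\mathcal F$. A kernel $P$ is *compatible* with the design if, under uniformly random actions, the state chain is irreducible and aperiodic with stationary distribution $\rho$. The diagonal matrix $D$ has entries $\rho(s)/b$, and $\|Q\|_D^2=Q^\top DQ$.

### 2.1 Projected Bellman equation

The ridge projection is
$$\Gamma_\eta=\Phi(\Phi^\top D\Phi+\eta I)^{-1}\Phi^\top D,$$
and $\Gamma=\Gamma_0$ is the $D$-orthogonal projection onto $\mathcal F$. Regularized Q-learning and its periodic version both aim to solve $Q=\Gamma_\eta\mathcal TQ$. Every solution is a rest point of their expected updates, whatever the period.

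## 3 Regularized projection operators

We replace $\Gamma_\eta$ by an arbitrary linear operator $G$ on $\mathbb R^{\mathcal S\times\mathcal A}$ and consider
$$Q=G\mathcal TQ. \tag{1}$$
The operator may depend on the design and on $\gamma$, but not on $P$ or $R$. Its range need not lie in $\mathcal F$. For example, weighted or ridge regression on any $r$ features gives such an operator, of rank at most $r$.

**Definition 3.1.** The operator $G$ is *well posed* if (1) has exactly one solution for every compatible $P$ and every $R$. Its *bias* is
$$\operatorname{bias}(G)=\max_{0\ne f\in\mathcal F}\frac{\|Gf-f\|_\infty}{\|f\|_\infty}.$$

Every $f\in\mathcal F$ equals $Q^*$ for some reward, and $G\mathcal TQ^*-Q^*=GQ^*-Q^*$. Thus the bias is the largest relative residual of a realizable $Q^*$ in (1).

**Definition 3.2.** For fixed $b$ and $\gamma$, let $r_\varepsilon(h)$ be the least $r$ such that every design with $h$ features admits a well-posed operator with bias at most $\varepsilon$ and rank at most $r$.

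There are two standard ways to obtain a well-posed operator. The first shrinks the projection and uses the estimate behind the condition of Melo et al. (2008).

**Lemma 3.3.** *Choose the basis of $\mathcal F$ so that $\Phi^\top D\Phi=I$. Then $\Gamma_\eta=\Gamma/(1+\eta)$ has bias $\eta/(1+\eta)$. For every compatible $P$, the map $\Gamma_\eta\mathcal T$ has Lipschitz constant at most $\gamma\sqrt b/(1+\eta)$ in $\|\cdot\|_D$.*

The second discretizes the feature space. This type of construction is due to Kwapień (see Figiel et al., 1988).

**Lemma 3.4.** *Every design admits an operator $G$ of bias zero and rank at most $\lceil2h/(1-\gamma)\rceil^h+h$ such that $\gamma\|G\|_\infty<1$.*

The proofs are in Appendix B.

## 4 Main theoretical result

### 4.1 The bias threshold

**Theorem 4.1.** *Fix $b\ge2$, $\gamma\in(0,1)$ and $\varepsilon\in[0,1)$.*

1. *If $(1-\varepsilon)\gamma\sqrt b<1$, then $r_\varepsilon(h)=h$. Ridge regression on whitened features attains this value.*
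2. *If $(1-\varepsilon)\gamma\sqrt b>1$, there is $c=c(b,\gamma,\varepsilon)>0$ such that, for all large $h$,*
$$\exp(h^c)<r_\varepsilon(h)\le\Big\lceil\frac{2h}{1-\gamma}\Big\rceil^h+h.$$

*In the second case, one design with $h$ features has the following property. For every $G$ with bias at most $\varepsilon$ and rank at most $\exp(h^c)$, there is a compatible MDP for which (1) has a continuum of solutions. If $\varepsilon=0$, then $Q^*\in\mathcal F$ is one of them.*

The threshold $\varepsilon^*=1-1/(\gamma\sqrt b)$ is substantial. For $\gamma=0.99$, it is about $0.29$ with two actions and $0.76$ with eighteen. Table 1 compares the theorem with earlier results.

| Work | Operators | Conclusion |
|---|---|---|
| Gordon (1995); Wang (2026) | averagers | contraction |
| Lim & Lee (2024); Yang et al. (2026a) | ridge | contraction for large $\eta$ |
| Manek & Kolter (2022) | ridge | examples with large error |
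| This work | all linear operators | sharp bias threshold |

*Table 1: Results on modified projections.*

### 4.2 Feedback loops and test sets

The lower bound rests on two propositions. For a state function $y$, put
$$y^\uparrow(s,a)=y(s)\mathbf 1\{a=1\},\qquad (Hy)(s)=(Gy^\uparrow)(s,1).$$
A *loop* for $G$ is a compatible $P$ together with a function $y\neq0$ such that
$$\gamma PHy=y^\uparrow. \tag{2}$$
Thus a loop is a perturbation that reproduces itself after one fit and one Bellman backup. Let $f_0$ equal $1$ on action $1$ and $-1$ on the other actions.

**Proposition 4.2.** *Suppose $(1-\varepsilon)\gamma\sqrt b>1$. There is $c>0$ such that, for all large $h$, some design with $h$ features and $\mathbf 1,f_0\in\mathcal F$ has the following property: every $G$ with bias at most $\varepsilon$ and rank at most $\exp(h^c)$ has a loop.*

The proof, in Appendix D, uses a ladder of state sets whose stationary masses are proportional to $1,b^{-1},b^{-2},\dots$. Moving a perturbation up one rung multiplies its amplitude by about $(1-\varepsilon)\gamma$ and its mass by $b$. Above the threshold, this increases its $L_p$ norm for some $p>2$. An operator without loops therefore cannot concentrate bounded functions strongly on small sets.

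The next proposition makes this incompatible with low rank. For $\xi,x\in\mathbb F_2^L$, write $\chi_\xi(x)=(-1)^{\xi\cdot x}$. Norms on $\mathbb F_2^L$ use the uniform probability measure.

**Proposition 4.3.** *For $p>2$ and $\varepsilon'\in(0,1)$, there is $C$ with the following property. For every $L\ge4$, some distribution $\nu$ on $\mathbb F_2^L$ with at most $L^C$ atoms satisfies*
$$\Big|\mathbb E_{\xi\sim\nu}\,m(\xi)-2^{-L}\sum_\xi m(\xi)\Big|\le\varepsilon'\|M\|_{p\to p}$$
*for every operator $M$ of the form $M\chi_\xi=m(\xi)\chi_\xi$.*

This auxiliary statement is of uniform approximation type, and it strengthens the small-bias property of Naor and Naor (1993). It is proved in Appendix C.

### 4.3 Consequences

**Corollary 4.4.** *Suppose $\gamma\sqrt b>1$. There are $c>0$ and, for all large $h$, a design with $h$ features such that the following holds. For every well-posed $G$ of rank at most $\exp(h^c)$, some compatible MDP has $Q^*\in\mathcal F$, and yet the solution $Q$ of (1) satisfies*
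$$\|Q-Q^*\|_\infty>\frac{\varepsilon^*}{3}\|Q^*\|_\infty.$$

**Corollary 4.5.** *Suppose $\gamma\sqrt b>1$. There are $c>0$ and, for all large $h$, a design with $h$ features such that the following holds. Let $\mathcal G$ fix every element of $\mathcal F$ and be a composition of $C^1$ maps*
$$\mathbb R^{\mathcal S\times\mathcal A}\to\mathbb R^r\to\mathbb R^{\mathcal S\times\mathcal A},\qquad r\le\exp(h^c).$$
*Then, for some compatible MDP, $Q^*\in\mathcal F$ is an unstable fixed point of $Q\mapsto(1-\alpha)Q+\alpha\mathcal G(\mathcal TQ)$ for every $\alpha\in(0,1]$.*

The theorem and both corollaries are derived in Appendix B.

**Remark 4.6.** These are worst-case statements about equations and iterations of the stated form. They do not restrict favorable features, or methods that adapt $G$ to the transition kernel.

## 5 Conclusion

Under uniform exploration, a regularized projection of polynomial rank must, in the worst case, accept relative bias $1-1/(\gamma\sqrt b)$ to guarantee a unique solution. Ridge shrinkage on whitened features approaches this value, and any fixed improvement costs $\exp(h^{\Theta(1)})$ parameters. The boundary case and the best exponent $c$ are not determined here.

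# Appendices

## A Auxiliary preliminaries

For a measure $\mu$, write $\mu(f)=\int f\,d\mu$. Besides Riesz–Thorin interpolation and elementary tail bounds, we use four classical facts.

- **Two-constants theorem.** Suppose a polynomial has modulus at most $1$ on a bounded simply connected domain and at most $a\le 1$ on a closed boundary set $E$. Then its modulus at $w$ is at most $a^{\omega(w)}$, where $\omega$ is the harmonic measure of $E$.
- **Harnack's inequality.** A positive harmonic function $\omega$ on a disc of radius $t$ satisfies $|\nabla\log\omega|\le2/t$ at the center.
- **Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors whose dual functionals have norm one.
- **Restricted interpolation** (Stein & Weiss, 1959). Let $2<p<p_1$. If $\|M\|_{2\to2}\le K$ and $\|M\mathbf 1_A\|_{p_1}\le K\|\mathbf 1_A\|_{p_1}$ for all sets $A$, then $\|M\|_{p\to p}\le C(p,p_1)K$.

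## B Omitted proofs in the main manuscript

### B.1 Proof of Lemma 3.3

The formula and the bias are immediate. By Jensen's inequality and stationarity,
$$\|\mathcal TQ-\mathcal TQ'\|_D^2\le\gamma^2\sum_{s}\rho(s)\max_a|Q-Q'|^2(s,a)\le\gamma^2b\,\|Q-Q'\|_D^2 .$$
The projection $\Gamma$ is nonexpansive in this norm. ∎

### B.2 Proof of Lemma 3.4

Choose rows $i_1,\dots,i_h$ of $\Phi$ with maximal absolute determinant. Let $\phi_1,\dots,\phi_h$ be the basis of $\mathcal F$ with $\phi_k(i_l)=\mathbf 1\{k=l\}$. Cramer's rule gives $\|\phi_k\|_\infty\le1$.

Partition the state-action pairs into at most $\lceil2h/(1-\gamma)\rceil^h$ cells on which each $\phi_k$ varies by at most $(1-\gamma)/h$. Let $A$ average over cells, and set
$$Gf=Af+\sum_kf(i_k)(\phi_k-A\phi_k).$$
Then $G$ fixes $\mathcal F$, satisfies the rank bound, and has $\gamma\|G\|_\infty\le\gamma(2-\gamma)<1$. ∎

### B.3 Proof of Theorem 4.1

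An operator with bias below one is injective on $\mathcal F$, so $r_\varepsilon(h)\ge h$. Lemma 3.3 with $\eta=\varepsilon/(1-\varepsilon)$ proves part 1. Lemma 3.4 gives the upper bound in part 2.

For the lower bound, take the design and a loop $(P,y)$ from Proposition 4.2. Put
$$Q_0=Gf_0,\qquad Q_1=Gy^\uparrow,\qquad R=f_0-\gamma PQ_0(\cdot,1).$$
Since $\|Q_0-f_0\|_\infty<1$, action $1$ is strictly greedy for $Q_0$ in every state. For small $|t|$, equation (2) therefore gives
$$\mathcal T(Q_0+tQ_1)=f_0+t\gamma PHy=f_0+ty^\uparrow .$$
Applying $G$ shows that $Q_0+tQ_1$ solves (1). Moreover, $Q_1\ne0$ by (2). If $\varepsilon=0$, then $Q_0=f_0=\mathcal TQ_0$, so $Q^*=f_0$. ∎

### B.4 Proof of Corollary 4.4

Put $a=\varepsilon^*/3$ and $\varepsilon=2a/(1-a)<\varepsilon^*$. Use the design of Proposition 4.2 for this $\varepsilon$. Suppose the relative error is at most $a$ in every compatible MDP with $Q^*\in\mathcal F$.

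Take $P(\cdot\mid s,a')=\rho$ for all pairs, and choose the reward for which $Q^*=f\in\mathcal F$. The solution of (1) is $Q=Gf+tG\mathbf 1$, where
$$t=\gamma\rho\big(\max_{a'}Q-\max_{a'}f\big),\qquad |t|\le a\|f\|_\infty.$$
The case $f=\mathbf 1$ gives $\|G\mathbf 1\|_\infty\le(1+a)/(1-a)$. Hence
$$\operatorname{bias}(G)\le a+a\,\frac{1+a}{1-a}=\varepsilon.$$
By Section B.3, $G$ is not well posed, a contradiction. ∎

### B.5 Proof of Corollary 4.5

Use Proposition 4.2 with $\varepsilon=0$ and a discount factor $\gamma'\in(b^{-1/2},\gamma)$. The derivative $G$ of $\mathcal G$ at $f_0$ has bias zero and rank at most $r$. Hence $\gamma'PHy=y^\uparrow$ for some compatible $P$ and $y\ne0$.

Choose the reward so that $Q^*=f_0$ at discount $\gamma$. Near $f_0$, the operator $\mathcal T$ is affine. The derivative of the iteration has eigenvector $Gy^\uparrow$ with eigenvalue $1+\alpha(\gamma/\gamma'-1)>1$, so the fixed point is unstable. ∎

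## C Proof of Proposition 4.3

Fix $p>2$, with conjugate exponent $p'$. Constants depend only on $p$ unless stated otherwise.

### C.1 An algebra norm

Let $X$ be a finite vector space over $\mathbb F_2$. For $\xi\in X^*$, put $\chi_\xi(x)=(-1)^{\xi(x)}$. For $f:X\to\mathbb C$, define
$$\|f\|_*=\inf\Big\{\max_x\|u_x\|_{\ell_p}\max_y\|v_y\|_{\ell_{p'}}:\ f(x+y)=\sum_iu_x(i)v_y(i)\text{ for all }x,y\Big\}.$$
This is a form of the Figà-Talamanca–Herz norm (Herz, 1971).

Rescaled direct sums of representations give the triangle inequality, and tensor products give $\|fg\|_*\le\|f\|_*\|g\|_*$. Characters have norm one. Composition with a linear map does not increase the norm.

Suppose $M\chi_\xi=m(\xi)\chi_\xi$. Apply $M$ to $f(x+y)$ in the variable $x$, set $y=x$, and average over $x$. Hölder's inequality gives
$$\Big|\sum_\xi m(\xi)\hat f(\xi)\Big|\le\|M\|_{p\to p}\|f\|_*. \tag{3}$$

For a subspace $V\subseteq X^*$, let $I_V=\mathbb E_{\xi\in V}\chi_\xi$. This is the indicator of $V^\perp$, so $I_VI_W=I_{V+W}$ and $I_{X^*}=\mathbf 1_0$. Define the *error* of a random subspace $V$ as
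$$\|\mathbb EI_V-\mathbf 1_0\|_*.$$
By (3), it suffices to construct a random subspace with small error, small dimension and few possible values.

Let $\mathcal P=\{f:f(0)=1,\ \|f\|_*\le1\}$. This set is convex and closed. It is preserved by products, complex conjugation and composition with linear maps. The assumption $p>2$ enters only through the next lemma.

**Lemma C.1.** *There are $\theta,a,a'>0$ such that the following hold.*

1. *For every subspace $W$ and every $w$ in the rhombus $\Diamond$ with vertices $0,1,(1\pm i\theta)/2$, we have $1-w+wI_W\in\mathcal P$.*
2. *For all subspaces $W\subseteq W'$, we have $1+a(I_{W'}-1)-a'(I_W-1)\in\mathcal P$.*

*Proof.* For a nonzero function $g$, put $g^\sharp=|g|^{p-2}\bar g/\|g\|_p^p$ and $f_g(x)=\mathbb E_y\,g(x+y)g^\sharp(y)$. The translates of $g$ and $g^\sharp$ give a representation showing that $f_g\in\mathcal P$. The Fourier coefficients of $f_g$ are the products of those of $g$ and $g^\sharp$.

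For part 1, let $g$ take the values $1$ and $i/2$ on $\mathbb F_2$. Then $f_g(1)=i\theta$, where
$$\theta=\frac{2^{-1}-2^{1-p}}{1+2^{-p}}>0.$$
Thus $1-w+w\chi\in\mathcal P$ for $w=(1-i\theta)/2$, where $\chi$ is the nontrivial character. The same holds for $\bar w$, $0$ and $1$, and hence on $\Diamond$. Compose with $\xi:X\to\mathbb F_2$ and average over $\xi\in W$.

For part 2, let $\chi,\chi'$ be the coordinate characters of $\mathbb F_2^2$, and take $g=1+(\chi+\chi')/2-t\chi\chi'$. At $t=0$, the values of $g^\sharp$ are proportional to $(2^{p-1},1,1,0)$, so all its Fourier coefficients are positive. For small $t>0$, it follows that
$$f_g=1+\tfrac a2(\chi-1)+\tfrac a2(\chi'-1)-a'(\chi\chi'-1)$$
with $a,a'>0$. Compose with $(\xi,\xi+\xi')$ and average over independent uniform $\xi\in W'$ and $\xi'\in W$. ∎

### C.2 Enlarging and subsampling

**Lemma C.2.** *Let $W\subseteq W'$ be random subspaces, where $W$ has error at most $1/2$. For $0<\epsilon\le1/4$, there is a random subspace with error at most $\epsilon$ that is a sum of at most $C\log(1/\epsilon)$ possible values of $W'$.*

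*Proof.* Put $F=\mathbb EI_W$, $F'=\mathbb EI_{W'}$ and $E=F-\mathbf 1_0$. Since $E(0)=0$, we have $e^{t(F-1)}-\mathbf 1_0=e^{-t}(e^{tE}-\mathbf 1_0)$. For $t>0$, this has norm at most $2e^{-t/2}$.

By Lemma C.1, $f=1+a(F'-1)-a'(F-1)$ belongs to $\mathcal P$. So does $e^{t(f-1)}$, by its power series. Hence
$$\|e^{at(F'-1)}-\mathbf 1_0\|_*=\big\|e^{t(f-1)}\big(e^{a't(F-1)}-\mathbf 1_0\big)\big\|_*\le2e^{-a't/2}.$$
The left side is the error of the sum of a Poisson number, with mean $at$, of independent copies of $W'$.

Take $t=(2/a')\log(4/\epsilon)$. The Poisson variable exceeds $C\log(1/\epsilon)$ with probability at most $\epsilon/4$. Truncating it adds at most $\epsilon/2$ to the error. ∎

The next argument was suggested by the holomorphy of $L_p$ spectral multipliers (Hebisch et al., 2004).

**Lemma C.3.** *There are $c_0\in(0,1)$ and $N_0$ with the following property. Suppose $N\ge N_0$, $V=W_1+\dots+W_N$, and every collection of at least $N/2$ of the $W_i$ spans $V$. Then some random sum $W$ of at most $N^{1-c_0}$ of the $W_i$ satisfies $\|\mathbb EI_W-I_V\|_*\le1/4$.*

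*Proof.* Consider the vector-valued polynomial
$$\Psi(w)=\prod_{i=1}^N(1-w+wI_{W_i})-I_V.$$
By Lemma C.1, $\|\Psi\|_*\le2$ on $\Diamond$. For $w\in[0,1]$, the product equals $\mathbb EI_W$, where $W$ includes each $W_i$ independently with probability $w$. Hoeffding's inequality gives $\|\Psi(w)\|_*\le2e^{-N/8}$ for $w\in[3/4,1]$.

Let $\omega$ be the harmonic measure of this segment in $\operatorname{int}\Diamond\setminus[3/4,1]$. Apply the two-constants theorem to each linear functional of $\Psi$ of norm one. This yields
$$\|\Psi(w)\|_*\le2e^{-N\omega(w)/8}.$$
For $0<w\le1/2$, the domain contains a disc about $w$ with radius proportional to $w$. Integrating Harnack's inequality gives $\omega(w)\ge c_1w^\kappa$ for constants $c_1>0$ and $\kappa\ge1$.

Take $w=N^{-1/(2\kappa)}$. For large $N$, we have $\|\Psi(w)\|_*\le1/8$. With probability at most $1/16$, more than $16wN$ subspaces are included. Replacing $W$ by $\{0\}$ on that event costs at most $1/8$. The lemma follows with $c_0=1/(4\kappa)$. ∎

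### C.3 Reducing the dimension to its square root

We alternate the last two lemmas. The construction restricts derivatives of a polynomial to curves, as in the local decoding of multiplicity codes (Kopparty et al., 2014).

**Lemma C.4.** *Let $L\ge2$, $\dim X\le L$ and $0<\epsilon\le1/4$. Some random subspace of $X^*$ has error at most $\epsilon$, dimension at most $C\log(1/\epsilon)\sqrt L$, and at most $L^{C\log(1/\epsilon)}$ possible values.*

*Proof.* Restriction to a subspace of $X$ does not increase the error. We may therefore take $X$ to be the multilinear polynomials over $\mathbb F_2$ in $n=\lceil\log_2L\rceil$ variables.

For a point $z$ over an extension field, let $\mathcal J_s(z)\subseteq X^*$ be the annihilator of
$$\{f\in X:\partial^\alpha f(z)=0\text{ for all }\alpha\subseteq[n],\ |\alpha|\le s\}.$$
Fix $1-c_0<\beta<\beta'<1$. A subspace has *type* $(k,s)$ if it is contained in a sum of spaces $\mathcal J_s(z)$ over at most $2^{\beta k}$ points $z\in\mathbb F_{2^k}^n$.

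Suppose a random subspace of type $(k,s)$ has error at most $1/2$, and that $k\ge k_0$ for a large constant $k_0$. Put
$$k'=\lceil\beta'k\rceil<k,\qquad N=2^{k'},\qquad d=k2^{\beta k},\qquad j=\lfloor2nd/N\rfloor.$$
We construct a random subspace of type $(k',s+j)$ with error at most $1/2$.

*Step 1: enlargement.* There are at least $2^k/(2k)\ge2^{\beta k}$ irreducible binary polynomials of degree $k$. Assign a different one to each of the given points $z$, and choose a root $t_z\in\mathbb F_{2^k}$. The Chinese remainder theorem gives a curve $\mathcal C\in\mathbb F_2[t]^n$ of degree at most $d$ with $\mathcal C(t_z)=z$ for all these points.

Let $V_{\mathcal C}$ be the annihilator of the set of $f$ for which $(\partial^\alpha f)\circ\mathcal C$ is the zero polynomial for all $|\alpha|\le s$. It contains the given subspace. By Lemma C.2, some random sum $V$ of at most $C_1$ such curve spaces has error at most $1/4$.

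*Step 2: subsampling.* Condition on these curves. For $t\in\mathbb F_{2^{k'}}$, consider the set of $f$ for which every $(\partial^\alpha f)\circ\mathcal C$, with $|\alpha|\le s$ and $\mathcal C$ among the curves, vanishes at $t$ with multiplicity at least $j+1$. Let $W_t\subseteq V$ be its annihilator.

These univariate polynomials have degree at most $nd<(j+1)N/2$. Hence any $N/2$ of the spaces $W_t$ span $V$. Lemma C.3 replaces $V$ by a sum of at most $N^{1-c_0}$ of them. After averaging over the curves, the total error is at most $1/2$.

If all derivatives of $f$ of order at most $s+j$ vanish at $\mathcal C(t)$, Taylor expansion shows that $(\partial^\alpha f)\circ\mathcal C$ has multiplicity at least $j+1$ at $t$ for $|\alpha|\le s$. Thus
$$W_t\subseteq\sum_{\mathcal C}\mathcal J_{s+j}(\mathcal C(t)).$$
Since $C_1N^{1-c_0}\le N^\beta$ for large $k_0$, the new subspace has type $(k',s+j)$.

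*Step 3: iteration.* Start from $X^*=\sum_{z\in\mathbb F_2^n}\mathcal J_0(z)$. It has error zero and type $(k,0)$ for large $k$. Repeat the two steps until $k<k_0$. The values of $k$ are distinct, so for large $k_0$ the final order satisfies
$$s\le n\sum_{k\ge k_0}2k\,2^{-(\beta'-\beta)k}\le n/10.$$
The final subspace lies in a sum of boundedly many spaces $\mathcal J_s(z)$ over a field of bounded size. There are at most $2^{Cn}$ such sums. Each has dimension at most $C\sum_{i\le n/10}\binom ni\le C2^{n/2}$. One more application of Lemma C.2 finishes the proof. ∎

### C.4 Completion of the proof

Constants may now depend on $\varepsilon'$. A subspace $V\subseteq X^*$ is the dual of $X/V^\perp$. Lemma C.4 therefore gives a random $W\subseteq V$ with $\|\mathbb EI_W-I_V\|_*\le\epsilon$.

Start from $X^*$, and apply this at stages $i=1,\dots,T=\lceil\log_2\log_2L\rceil$ with $\epsilon=2^{-i-1}\varepsilon'$. The errors add to at most $\varepsilon'$.

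Put $L_0=L$ and $L_i=(Ci)^2L^{2^{-i}}$. By induction, the dimension after stage $i$ is at most $Ci\sqrt{L_{i-1}}\le L_i$. Given the past, stage $i$ has at most $L_{i-1}^{Ci}$ outcomes.

Let $\nu$ be the law of a uniform element of the last subspace. Then
$$\log_2|\operatorname{supp}\nu|\le\sum_{i=1}^TCi\log_2L_{i-1}+L_T=O(\log L).$$
Apply (3) to $f=\mathbb E_\nu\chi_\xi-\mathbf 1_0$, whose Fourier coefficients are $\nu(\xi)-2^{-L}$. ∎

## D Proof of Proposition 4.2

### D.1 From a bound on bounded inputs to a multiplier bound

The following lemma is a version of the method of random translates of Stein (1961).

**Lemma D.1.** *Let $2<p<p_1$, and let $S$ be an operator on functions on $\mathbb F_2^L$ with $\|Sg\|_{p_1}\le K'\|g\|_\infty$. Put $m(\xi)=\langle\chi_\xi,S\chi_\xi\rangle$ and $M\chi_\xi=m(\xi)\chi_\xi$. Then*
$$\|M\|_{p\to p}\le C(p,p_1)K',\qquad 2^{-L}\sum_\xi|m(\xi)|\le K'\sqrt{2^{-L}\operatorname{rank}S}.$$

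*Proof.* Let $E$ be the orthogonal projection onto the range of $S$. Then $|m(\xi)|\le K'\|E\chi_\xi\|_2$ and $\sum_\xi\|E\chi_\xi\|_2^2=\operatorname{rank}S$. This proves the second claim and gives $\|M\|_{2\to2}\le K'$.

The operator $M$ is the average of the conjugates of $S$ by translations, so $\|Mg\|_{p_1}\le K'\|g\|_\infty$. Let a set $A$ have density $\alpha>0$, and put $n=\lfloor1/\alpha\rfloor$. For independent uniform $x_1,\dots,x_n$, define
$$F=M\prod_{i=1}^n(1-\mathbf 1_{A+x_i}).$$
Then $\|F\|_{p_1}\le K'$, and $\mathbb E[F\mid x_i]-\mathbb EF$ is a translate of $-(1-\alpha)^{n-1}M(\mathbf 1_A-\alpha)$.

At each point of $\mathbb F_2^L$,
$$\sum_i\mathbb E\big|\mathbb E[F\mid x_i]-\mathbb EF\big|^{p_1}\le2^{p_1}\mathbb E|F|^{p_1}.$$
This follows by interpolation between Bessel's inequality and the trivial supremum bound. Now average over the point. Since $(1-\alpha)^{n-1}\ge1/e$ and $n\ge1/(2\alpha)$, we obtain
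$$\|M\mathbf 1_A\|_{p_1}\le2eK'(2\alpha)^{1/p_1}+K'\alpha.$$
Restricted interpolation proves the first claim. ∎

### D.2 The design

**Constants.** Choose $\delta>0$ with
$$\tau:=\gamma(1-\varepsilon-\delta)>b^{-1/2}.$$
Write $\tau=b^{-1/p_0}$, so that $p_0>2$, and fix $2<p<p_1<p_0$. Let $K_1$ bound the $L_{p_1}$ norm of every random variable $F$ satisfying
$$\Pr(|F|>t)\le2b\big(6/(\gamma t)\big)^{p_0}\quad\text{for all }t>0. \tag{4}$$
Let $K=2C(p,p_1)K_1$, with the constant of Lemma D.1, enlarged if necessary so that $K\ge1$. These constants depend only on $b,\gamma,\varepsilon$.

For large $L$, let $\nu$ be given by Proposition 4.3 with $\varepsilon'=(1-\varepsilon)/(8K)$. Its support $\Lambda$ has at most $L^C$ elements.

**States.** Put $n=L^4$ and $J=2L$. The state set is the disjoint union of $Z_0=\mathbb F_2^L\times[n]$ and rungs $Z_1,\dots,Z_J$, each of size $\lceil3J/\delta\rceil$. Let $\mu_j$ be uniform on $Z_j$, and let $\rho$ be proportional to
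$$w=\sum_{j=0}^Jb^{-j}\mu_j.$$
Functions on any $Z_j$ are extended by zero.

**Features.** Let $\mathcal E$ be spanned by all functions on the rungs, together with the functions $\chi_\xi\otimes\mathbf 1_{\{k\}}$ on $Z_0$, for $\xi\in\Lambda$ and $k\in[n]$. Let $\mathcal F$ contain $\mathbf 1$, $f_0$, and $f^\uparrow$ for every $f\in\mathcal E$.

This requires at most $L^{C+5}$ features. Given large $h$, take $L=\lfloor h^{1/(C+5)}\rfloor$ and add arbitrary features to reach dimension $h$.

Let $G$ have bias at most $\varepsilon$, so that
$$\|Hf-f\|_\infty\le\varepsilon\|f\|_\infty\qquad(f\in\mathcal E). \tag{5}$$
Assume that $G$ has no loop. We show that $\operatorname{rank}G>2^{L/2}$, which proves the proposition for any $c<1/(C+5)$.

### D.3 Absence of loops gives a norm bound

**Lemma D.2.** *There is a subspace $\mathcal N\subseteq\mathbb R^{Z_0}$ of codimension at most $3J+2$ such that $\|Hg\|_{L_{p_1}(\mu_0)}\le K_1\|g\|_\infty$ for all $g\in\mathcal N$.*

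*Proof.* *Step 1: signals on the rungs.* Successively choose $u_j:Z_j\to[-1,1]$, for $j=1,\dots,J$, subject to
$$\mu_j(u_j)=0,\qquad \mu_i(Hu_j)=0\quad(0\le i\le J),$$
$$\mu_i(u_iHu_j)=\mu_j(u_jHu_i)=0\quad(1\le i<j).$$
These are at most $3J$ homogeneous linear constraints on $u_j$. Choose a vertex of the resulting polytope. All but at most $3J$ of its coordinates are $\pm1$, so (5) gives
$$a_j:=\mu_j(u_jHu_j)\ge1-\delta-\varepsilon=\tau/\gamma. \tag{6}$$

Let $\mathcal N_0$ consist of the functions $g$ on $Z_0$ with
$$\mu_0(g)=0,\qquad\mu_i(Hg)=0\ \ (0\le i\le J),\qquad\mu_i(u_iHg)=0\ \ (1\le i\le J).$$
Its codimension is at most $2J+2$. For $1\le l\le J$, put $c_l=\tau^{-l}/\gamma$ and
$$U_l(F)=\max\{\zeta(F):\zeta\text{ is a probability measure on }Z_0,\ \zeta\le b^l\mu_0\}.$$

*Step 2: two large tails produce a loop.* We claim that
$$\min\{U_l(Hg),U_l(-Hg)\}<2c_l\qquad(g\in\mathcal N_0,\ \|g\|_\infty\le1). \tag{7}$$
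Suppose not. Set $u_0=g$, $y=\sum_{j=0}^l\tau^{-j}u_j$ and $F=Hy$. The constraints give
$$\mu_i(F)=0\ \ (0\le i\le J),\qquad\mu_j(u_jF)=\tau^{-j}a_j\ \ (1\le j\le l).$$
By (5), $|F-Hg|\le\varepsilon\tau^{-l}\le c_l$ on $Z_0$. Hence $U_l(\pm F)\ge c_l$. Mixing the maximizers with $\mu_0$ gives probability measures $\zeta^\pm\le b^l\mu_0$ with $\zeta^\pm(F)=\pm c_l$. Put $\zeta=(\zeta^++\zeta^-)/2$.

Define $P$ by three rules.

- For $z\in Z_j$ with $0\le j<l$, let
$$P(\cdot\mid z,1)=\Big(1+\frac{\tau}{\gamma a_{j+1}}\,u_j(z)\,u_{j+1}\Big)\mu_{j+1}.$$
This is a probability measure by (6) and $\mu_{j+1}(u_{j+1})=0$.
- For $z\in Z_l$, let
$$P(\cdot\mid z,1)=\frac{1+u_l(z)}2\,\zeta^++\frac{1-u_l(z)}2\,\zeta^-.$$
- From every other pair, draw the next state from the normalization of the nonnegative measure
$$w'=\mu_0-b^{-l-1}\zeta+\sum_{j>l}b^{-j}\mu_j.$$

To check stationarity, give each pair $(s,a)$ the weight $w(s)/b$. Since $\mu_j(u_j)=0$, the first two rules deliver the measure $\sum_{j=1}^lb^{-j}\mu_j+b^{-l-1}\zeta=w-w'$. By conservation of mass, the third rule delivers $w'$. Thus $\rho$ is stationary.

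From every state, the third rule is used with probability at least $1/2$. The chain therefore converges to a unique stationary law from every initial state. Since $\rho$ is positive, the chain is irreducible and aperiodic, so $P$ is compatible.

Under the first two rules, $\gamma(PF)(z,1)=\tau^{-j}u_j(z)$ for $z\in Z_j$ and $j\le l$. Under the third, $PF=0$ because $w'(F)=0$. Thus $\gamma PHy=y^\uparrow$, and $y\ne0$ because $u_1\ne0$. This is a loop, which proves (7).

*Step 3: controlling both tails.* Define the seminorm $N_l(F)=\max\{U_l(F),U_l(-F)\}$. We claim that $N_l(Hg)\le6c_l\|g\|_\infty$ on a subspace of $\mathcal N_0$ of codimension at most one.

Otherwise, there is $g_1$ in the unit ball of $\mathcal N_0$ with $N_l(Hg_1)=6c_l$, attained at some $\zeta_1$. There is then $g_2$ in that ball with $\zeta_1(Hg_2)=0$ and $N_l(Hg_2)=6c_l$. For $g=t_1g_1+t_2g_2$ with $|t_1|+|t_2|=1$,
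$$N_l(Hg)\ge6c_l\max\{|t_1|,\ |t_2|-|t_1|\}\ge2c_l.$$
The continuous odd function $U_l(Hg)-U_l(-Hg)$ vanishes somewhere on this closed curve. At that point both terms are at least $2c_l$, contradicting (7).

Let $\mathcal N$ be the intersection of these $J$ subspaces, and take $g\in\mathcal N$ with $\|g\|_\infty\le1$. For nonempty $B\subseteq Z_0$, let $l\ge1$ be least with $b^l\mu_0(B)\ge1$. Then $b^l\le b/\mu_0(B)$, and $l\le J$ because $|Z_0|\le b^J$ for large $L$. Testing against the uniform law on $B$ gives
$$\Big|\frac1{|B|}\sum_{z\in B}Hg(z)\Big|\le6c_l\le\frac6\gamma\Big(\frac b{\mu_0(B)}\Big)^{1/p_0}.$$
Taking $B=\{z\in Z_0:\pm Hg(z)>t\}$ yields (4), and hence the lemma. ∎

### D.4 Removing the linear constraints

The $n$ copies of $\mathbb F_2^L$ in $Z_0$ allow us to remove the constraints at a constant cost.

**Lemma D.3.** *For large $L$, there is an operator $S$ on functions on $\mathbb F_2^L$ such that*
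$$\operatorname{rank}S\le n\operatorname{rank}G,\qquad\|Sg\|_{p_1}\le2K_1\|g\|_\infty,\qquad\langle\chi_\xi,S\chi_\xi\rangle\ge\frac{1-\varepsilon}4\ \ (\xi\in\Lambda).$$

*Proof.* Put $r=3J+2$. Apply Auerbach's lemma to $\ell_\infty(Z_0)/\mathcal N$ and lift the basis. This gives a projection onto $\mathcal N$ of the form
$$\Theta g=g-\sum_i\ell_i(g)v_i,$$
with at most $r$ terms. Here $\|v_i\|_\infty=1$, and each $\ell_i$ is a signed measure of total variation one. Put $Tg=(H\Theta g)|_{Z_0}$.

Let $Y\subseteq[n]$ index the copies on which $\sum_i|\ell_i|$ has mass at most $2r/n$. Then $|Y|\ge n/2$. Let $\sigma\in\mathbb R^n$ have independent uniform signs on $Y$ and zeros elsewhere. For a function $g$ on $\mathbb F_2^L$ with $\|g\|_\infty\le1$, we have $\mathbb E|\ell_i(g\otimes\sigma)|^2\le2r/n$. Since $r=O(L)$ and $n=L^4$,
$$\mathbb E\|\Theta(g\otimes\sigma)\|_\infty\le1+r\sqrt{2r/n}\le2 .$$

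Define
$$(Sg)(x)=\mathbb E\,\frac1n\sum_k\sigma_k\,T(g\otimes\sigma)(x,k)=\frac1n\sum_{k\in Y}T(g\otimes\mathbf 1_{\{k\}})(x,k).$$
The second expression gives the rank bound. The first, together with Lemma D.2, gives the norm bound.

Fix $\xi\in\Lambda$ and put $v=\chi_\xi\otimes\sigma\in\mathcal E$. Then $\langle\chi_\xi,S\chi_\xi\rangle=\mathbb E\,\mu_0(v\,Tv)$. By (5),
$$\mu_0(v\,Hv)\ge(1-\varepsilon)|Y|/n\ge(1-\varepsilon)/2.$$
The operator $\Delta g=(Hg)|_{Z_0}-Tg$ has rank at most $r$. By (5) and Lemma D.2, $\|\Delta v\|_2\le2+K_1(r+1)$.

Let $E$ be the orthogonal projection onto the range of $\Delta$ in $L_2(\mu_0)$. The functions $\chi_\xi\otimes\mathbf 1_{\{k\}}$ are orthogonal with squared norm $1/n$, so $\mathbb E\|Ev\|_2^2\le r/n$. Therefore
$$\mathbb E\,|\mu_0(v\,\Delta v)|\le\big(2+K_1(r+1)\big)\sqrt{r/n}=O(L^{-1/2}).$$
This proves the last claim for large $L$, uniformly in $G$ and $\xi$. ∎

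### D.5 Completion of the proof

Apply Lemma D.1 to $S$. The resulting multiplier has $\|M\|_{p\to p}\le K$. Lemma D.3 and Proposition 4.3 give
$$\frac{1-\varepsilon}4\le\mathbb E_\nu m\le\frac{1-\varepsilon}8+2K_1\sqrt{L^4\,2^{-L}\operatorname{rank}G}.$$
For large $L$, this forces $\operatorname{rank}G>2^{L/2}$, as required. ∎
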